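# Unbounded Step Sizes in the Viscosity Method for a Split Equilibrium Problem and a Nonexpansive Semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rizvi recently proved strong convergence of a viscosity method for a monotone split equilibrium problem and a nonexpansive semigroup with a common solution. The step size in that theorem is a constant in $(0,1/L)$, where $L=\|A\|^2$. We show that the same method converges in Hilbert spaces with prescribed steps $\delta_n$ that exceed $2/L$ infinitely often and may be unbounded. After $m$ ordinary steps with slowly varying parameters, a step of size up to a small multiple of $m^{1/4}/L$ is allowed. Assume that the viscosity weights $\alpha_n$ tend to zero and are not summable, and that the other parameters stay away from zero. Then such a schedule gives strong convergence for all data if and only if $\sup_n\alpha_n\delta_n^2<\infty$. Linear examples show that the exponent $1/4$ in this rule cannot be increased.

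**Keywords:** split equilibrium problem; nonexpansive semigroup; viscosity method; long steps.

## 1 Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. We fix $L>0$ with $L\ge\|A\|^2$.

For $F:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] has the solution set
$$EP(F)=\{x\in C:F(x,y)\ge0\ \text{for all }y\in C\}.$$
Convex minimization and monotone variational inequalities are its standard instances. Given bifunctions $F_1$ on $C$ and $F_2$ on $Q$, the split equilibrium problem (see [2]) asks for a point of
$$\Gamma=\{p\in EP(F_1):Ap\in EP(F_2)\}.$$

A nonexpansive semigroup $S=\{T(s):s\ge0\}$ on $C$ consists of nonexpansive self-maps of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. We write $\operatorname{Fix}(S)$ for its common fixed point set and put
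$$M_su=\frac1s\int_0^sT(t)u\,dt,\qquad \Omega=\Gamma\cap\operatorname{Fix}(S).$$

In 1997, Shimizu and Takahashi [3] used the means $M_s$ in an anchored iteration. In 2006, Marino and Xu [4] studied a viscosity step built from a contraction $f$ and a strongly positive operator $P$. In 2010, Cianciaruso, Marino and Muglia [5] combined these devices with the resolvent $T_r^F$ of a bifunction. For split equilibrium problems with semigroups, see also Zhou and Zhao [6].

In 2026, Rizvi [7, Theorem 3.1] considered the method
$$
\begin{cases}
v_n=x_n+\delta_nA^*(T^{F_2}_{r_n}-I)Ax_n,\\
u_n=T^{F_1}_{r_n}v_n,\qquad y_n=M_{s_n}u_n,\\
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nP)y_n,
\end{cases}\tag{1.1}
$$
with $\delta_n\equiv\delta\in(0,1/L)$. That theorem gives strong convergence to a point of $\Omega$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf r_n>0$, both $\{\alpha_n\}$ and $\{r_n\}$ have bounded variation, $s_n\to\infty$ and $s_n/s_{n+1}\to1$.

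The classical step range for split problems is $(0,2/L)$, as in Byrne [8]. The adaptive steps of López et al. [9] can be larger, but they are computed from the iterates so that the correction never increases the distance to a solution. For a related viscosity method, Sulaver [10] recently determined how fast the steps and resolvent parameters may vanish, while keeping a bounded step range.

Steps beyond the classical limit are known in two other settings. Grimmer [11] and Altschuler and Parrilo [12] use them in convex minimization, where the analysis rests on function values. Combettes and Madariaga [13] allow random relaxations larger than $2$ under a descent condition in expectation. Neither argument applies to a deterministic schedule in (1.1), which has no objective function. We know of no earlier convergence theorem for (1.1) with prescribed steps satisfying $\limsup\delta_n>2/L$.

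Motivated by these works, we prove such a theorem (Theorem 3.1). It contains the result of [7] and allows unbounded steps, provided that each long step follows a run of ordinary steps with slowly varying parameters. Theorem 3.2 shows that, for these schedules, the condition $\delta_n=O(\alpha_n^{-1/2})$ is necessary. Theorem 3.3 shows that the fourth root of the run length cannot be replaced by a higher power.

The idea of paying for a long step over a block of iterations comes from [11, 12]. Our estimate uses the decrease of successive increments, as in Brézis and Lions [14], together with a discrete form of Agmon's interpolation inequality.

## 2 Preliminaries

We first fix the hypotheses and collect the estimates used later.

**Assumption 2.1.** The data of (1.1) are called *admissible* if the following hold.

1. Each $F_i$ vanishes on the diagonal, satisfies $F_i(x,y)+F_i(y,x)\le0$, and is convex and lower semicontinuous in its second variable. Also $\limsup_{t\downarrow0}F_i(tz+(1-t)x,y)\le F_i(x,y)$.
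2. $S$ is a nonexpansive semigroup on $C$, $\|A\|^2\le L$, and $\Omega\ne\emptyset$.
3. $P:H_1\to H_1$ is Lipschitz and $\bar\gamma$-strongly monotone, $f:H_1\to H_1$ is $\kappa$-Lipschitz, $\gamma>0$, and $\gamma\kappa<\bar\gamma$.

The starting point $x_0\in H_1$ is arbitrary. A contraction given only on $C$, as in [7], is extended by composing it with the projection onto $C$.

**Lemma 2.1** ([15]; see [5] for (2.1)). *Let $F$ satisfy Assumption 2.1(1) on $C$, and let $r>0$. For each $x\in H_1$ there is exactly one point $u=T_r^Fx\in C$ with*
$$F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0\qquad(y\in C).$$
*The maps $T_r^F$ and $I-T_r^F$ are firmly nonexpansive, $\operatorname{Fix}(T_r^F)=EP(F)$, and for $r'>0$,*
$$\|T^F_{r'}x-T^F_rx\|\le\frac{|r'-r|}{r}\,\|x-T^F_rx\|.\tag{2.1}$$

Thus $\Omega$ is closed and convex. Since $P-\gamma f$ is Lipschitz and strongly monotone, there is a unique $z\in\Omega$ with
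$$\langle\gamma f(z)-Pz,\,p-z\rangle\le0\qquad(p\in\Omega).\tag{2.2}$$
We also use the demiclosedness principle [16]: if $N$ is nonexpansive on a closed convex set, $p_j\rightharpoonup p$ and $p_j-Np_j\to0$, then $Np=p$.

**Lemma 2.2.** *Let $u\in C$, $s>0$, $y=M_su$ and $V=\frac1s\int_0^s\|T(t)u-y\|^2dt$. Then:*

(i) $\|y-p\|^2\le\|u-p\|^2-V$ *for* $p\in\operatorname{Fix}(S)$;

(ii) $\|T(h)y-y\|\le\lceil2h/s\rceil\sqrt{8V}$ *for* $h\ge0$;

(iii) *if $s/2\le s'\le3s/2$, then*
$$\|M_{s'}y-y\|\le\sqrt{32V},\qquad\|M_{s'}u-y\|\le10\,\frac{|s'-s|}{s'}\sqrt V.$$

*Proof.* The mean of $\|T(t)u-p\|^2$ over $[0,s]$ equals $\|y-p\|^2+V$, which gives (i).

For $h\le s/2$, average the inequality
$$\|T(h)y-y\|\le\|y-T(t)u\|+\|T(t+h)u-y\|$$
over $t\in[0,s/2]$. Each term on the right has mean at most $\sqrt{2V}$. Since $h\mapsto\|T(h)y-y\|$ is subadditive, (ii) follows.

The mean of $\lceil2h/s\rceil$ over $[0,s']$ is at most $2$, which proves the first bound in (iii). For the second, choose $t_0\in[0,s/2]$ with $\|T(t_0)u-y\|\le\sqrt{2V}$. For $t\in[s/2,3s/2]$,
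$$\|T(t)u-y\|\le\|T(t_0)u-y\|+\|T(t-t_0)y-y\|\le7\sqrt{2V}\le10\sqrt V.$$
Now use $M_{s'}u-y=\frac1{s'}\int_s^{s'}(T(t)u-y)\,dt$. ∎

From now on $\alpha_n\in(0,1)$, $r_n,s_n,\delta_n>0$, and
$$\lambda_n=L\delta_n.$$

**Definition 2.1.** Fix $\varepsilon\in(0,1]$. An index $n$ is *ordinary* if $\varepsilon\le\lambda_n\le2-\varepsilon$, and *long* if $\lambda_n>2-\varepsilon$.

A long index $n$ has a *steady run* of length $m\ge2$ if $n-m,\dots,n-1$ are ordinary and
$$|t_k-t_{k-1}|\le\frac{\min\{t_k,t_{k-1}\}}m$$
holds for $t=\alpha,r,s$ when $n-m<k\le n$, and for $t=\delta$ when $n-m<k<n$. The run is *frozen* if, in addition, these differences vanish for $t=r,s,\delta$.

Runs of distinct long indices are disjoint. On a steady run, $\alpha_n/3\le\alpha_k\le3\alpha_n$.

## 3 Main Results

**Theorem 3.1.** *Let the data be admissible, and suppose that:*

**(C1)** *$\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf r_n>0$, $\inf s_n>0$ and $\lambda_n\ge\varepsilon$.*

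**(C2)** *Every sufficiently large long index $n$ has a steady run, of length $m_n$, for which one of the following holds:*

- (a) $\lambda_n(\lambda_n-2)\le\varepsilon^2\sqrt{m_n}/1000$;
- (b) *the run is frozen and* $m_n\alpha_n\ge(\log\alpha_n)^2$.

**(C3)** $\sup_n\alpha_n\delta_n^2<\infty$.

*Then the sequences $\{x_n\}$ and $\{u_n\}$ generated by (1.1) converge strongly to the point $z\in\Omega$ defined by (2.2).*

*Proof.* Fix $\tau\in(\gamma\kappa,\bar\gamma)$ and put $\mu=\tau-\gamma\kappa$. For large $n$, we have $\tau\alpha_n\le1/2$ and $I-\alpha_nP$ is $(1-\tau\alpha_n)$-Lipschitz. All one-step estimates below concern sufficiently large indices. The letters $c,c'$ denote positive constants independent of the index.

Put
$$b_n=L^{-1/2}(I-T^{F_2}_{r_n})Ax_n,\qquad\beta_n=\|b_n\|,\qquad\omega_n=\|x_{n+1}-y_n\|,$$
$$a_n=\|x_n-z\|^2,\qquad h_n=\langle\gamma f(z)-Pz,\,x_n-z\rangle.$$
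Let $V_n$ be the quantity $V$ of Lemma 2.2 for $(u,s)=(u_n,s_n)$, and let
$$d_n^2=\beta_n^2+\|v_n-u_n\|^2+V_n+\omega_n^2.$$
Note that $v_n=x_n-\lambda_nL^{-1/2}A^*b_n$, so $\|x_n-v_n\|\le\lambda_n\beta_n$.

**Step 1. The one-step inequality.** Firm nonexpansiveness gives $\langle b_n,L^{-1/2}A(x_n-z)\rangle\ge\beta_n^2$. By Lemmas 2.1 and 2.2(i),
$$\|y_n-z\|^2\le a_n-D_n,\qquad D_n:=\lambda_n(2-\lambda_n)\beta_n^2+\|v_n-u_n\|^2+V_n.$$
At a long index, $D_n$ may be negative.

The vector $x_{n+1}-z-\alpha_n(\gamma f(z)-Pz)$ has norm at most $(1-\tau\alpha_n)\|y_n-z\|+\gamma\kappa\alpha_n\sqrt{a_n}$. Convexity of the square and the inequality $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ therefore yield
$$a_{n+1}\le(1-\mu\alpha_n)a_n-(1-\tau\alpha_n)D_n+2\alpha_nh_{n+1}.\tag{3.1}$$

If $k$ is ordinary, then $\lambda_k(2-\lambda_k)\ge\varepsilon$ and $\|y_k-z\|^2\le a_k$. Since $\omega_k=\alpha_k\|\gamma f(x_k)-Py_k\|$, we get
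$$D_k\ge\varepsilon(d_k^2-\omega_k^2),\qquad\omega_k^2\le c\,\alpha_k^2(1+a_k).\tag{3.2}$$

Choose $K\ge1$ with $\alpha_n\lambda_n^2\le K$ for all $n$, and define
$$\rho=\min\Big\{\frac\mu4,\frac{\varepsilon}{1000K}\Big\},\qquad w_n=\prod_{k<n}(1-\rho\alpha_k)^{-1}.$$
Then $w_n\uparrow\infty$, $w_{n+1}/w_n\to1$, and
$$\sum_{k<n}w_{k+1}\alpha_k=\frac{w_n-1}\rho.\tag{3.3}$$

For a long index $n$, put $\xi_n=\max\{\lambda_n(\lambda_n-2),\varepsilon^2/1000\}$ and
$$E_n=\sum_{k=n-m_n}^{n-1}w_{k+2}d_k^2,\qquad E_n'=\sum_{k=n-m_n}^{n-1}w_{k+2}\alpha_k(1+a_k).$$
Observe that $\xi_n\le\lambda_n^2\le K/\alpha_n$. Steps 2–4 prove the key estimate
$$w_n\xi_n\beta_n^2\le0.96\,\varepsilon E_n+o(1)E_n'\qquad(n\to\infty,\ n\text{ long}).\tag{3.4}$$
In these steps we write $m=m_n$, $E=E_n$, $E'=E_n'$. We renumber all sequences so that the run is $0,\dots,m-1$ and the long index is $m$.

**Step 2. Increments along a steady run.** Let $e_k=\|x_k-x_{k-1}\|$ for $2\le k\le m$. Since $M_{s_{k-1}}$ is nonexpansive, Lemma 2.2(iii) gives
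$$\|y_{k-1}-y_{k-2}\|\le\|u_{k-1}-y_{k-2}\|+\sqrt{32V_{k-2}}.$$
Hence
$$e_k\le\big(\omega_{k-1}+2\beta_{k-1}+\|v_{k-1}-u_{k-1}\|\big)+\big(2\omega_{k-2}+\sqrt{32V_{k-2}}\big)\le3d_{k-1}+6d_{k-2}.$$
By Minkowski's inequality,
$$\sum_{k=2}^mw_ke_k^2\le81E.\tag{3.5}$$

Let $\tilde b_k,\tilde v_k,\tilde y_k$ be computed like $b_k,v_k,y_k$, with the parameters of index $k$ but from the point $x_{k-1}$. Put $q_k=\|b_k-\tilde b_k\|$. Lemma 2.1 gives
$$q_k\le e_k,\qquad\|\tilde b_k-b_{k-1}\|\le\beta_{k-1}/m\qquad(2\le k\le m).\tag{3.6}$$

Now let $2\le k\le m-1$. Since $k$ is ordinary, firm nonexpansiveness gives
$$\|y_k-\tilde y_k\|^2\le\|v_k-\tilde v_k\|^2\le e_k^2-\varepsilon q_k^2.$$
Also $\|\tilde v_k-v_{k-1}\|\le4\beta_{k-1}/m$, by (3.6) and steadiness. Then (2.1) and Lemma 2.2(iii) imply
$$\pi_k:=\|\tilde y_k-y_{k-1}\|+\frac{\omega_{k-1}}m\le\frac{4\beta_{k-1}+\|v_{k-1}-u_{k-1}\|+10\sqrt{V_{k-1}}+\omega_{k-1}}m\le\frac{11d_{k-1}}m.\tag{3.7}$$
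Finally,
$$
\begin{aligned}
x_{k+1}-x_k={}&(I-\alpha_kP)y_k-(I-\alpha_kP)y_{k-1}+\alpha_k\gamma\big(f(x_k)-f(x_{k-1})\big)\\
&+(\alpha_k-\alpha_{k-1})\big(\gamma f(x_{k-1})-Py_{k-1}\big),
\end{aligned}
$$
and the last term has norm at most $\omega_{k-1}/m$. With $\bar e_k=(1-\tau\alpha_k)\|y_k-\tilde y_k\|+\gamma\kappa\alpha_ke_k$, we conclude that
$$e_{k+1}\le\bar e_k+\pi_k,\qquad\bar e_k^{\,2}\le(1-\mu\alpha_k)e_k^2-\tfrac\varepsilon2q_k^2.\tag{3.8}$$

**Step 3. Proof of (3.4) in case (a).** By (3.8), $e_{k+1}^2\le\bar e_k^{\,2}+2e_{k+1}\pi_k$. Since $w_{k+1}(1-\mu\alpha_k)\le w_k$, (3.7) and (3.8) give
$$w_{k+1}e_{k+1}^2+\tfrac\varepsilon2w_kq_k^2\le w_ke_k^2+\tfrac{22}m\,w_{k+1}e_{k+1}d_{k-1}.$$
Multiply by $k-1$, sum over $2\le k\le m-1$, and add $w_me_m^2$ to both sides. Using $q_m\le e_m$, (3.5) and the Cauchy–Schwarz inequality, we obtain
$$\frac\varepsilon2\sum_{k=2}^m(k-1)w_kq_k^2\le\sum_{k=2}^mw_ke_k^2+22\sum_{k=2}^{m-1}w_{k+1}e_{k+1}d_{k-1}\le279E.$$

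Put $p_k=q_k+\beta_{k-1}/m$. Then $\beta_k\le\beta_{k-1}+p_k$ by (3.6), and
$$\Big(\sum_{k=2}^m(k-1)w_kp_k^2\Big)^{1/2}\le\sqrt{558E/\varepsilon}+\sqrt E\le25\sqrt{E/\varepsilon}.$$
We telescope the sequence $(k-1)w_k\beta_k^2$, using
$$(k-1)w_k-(k-2)w_{k-1}=w_k\big(1+(k-2)\rho\alpha_{k-1}\big).$$
This gives
$$
\begin{aligned}
(m-1)w_m\beta_m^2&\le\sum_{k=2}^m(k-1)w_k(2\beta_{k-1}p_k+p_k^2)+\sum_{k=2}^mw_k\big(1+(k-2)\rho\alpha_{k-1}\big)\beta_{k-1}^2\\
&\le\Big(50\sqrt{\tfrac{m-1}\varepsilon}+\tfrac{625}\varepsilon+1+3(m-1)\rho\alpha_m\Big)E.
\end{aligned}
$$
Since $m-1\ge m/2$ and $676\sqrt2<957$,
$$w_m\beta_m^2\le\Big(\frac{957}{\varepsilon\sqrt m}+3\rho\alpha_m\Big)E.$$
In case (a), $\xi_m\le\varepsilon^2\sqrt m/1000$. Moreover $3\rho\alpha_m\xi_m\le3\rho K\le0.003\,\varepsilon$. This proves (3.4).

**Step 4. Proof of (3.4) in case (b).** The run is frozen, so $q_k=\|b_k-b_{k-1}\|$ and $\pi_k=\omega_{k-1}/m$. Apply
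$$(\bar e_k+\pi_k)^2\le\Big(1+\frac{\mu\alpha_k}2\Big)\bar e_k^{\,2}+\Big(1+\frac2{\mu\alpha_k}\Big)\pi_k^2$$
in (3.8). By (3.2),
$$e_{k+1}^2+\tfrac\varepsilon2q_k^2\le\big(1-\tfrac{\mu\alpha_k}2\big)e_k^2+c\,m^{-2}\alpha_{k-1}(1+a_{k-1}).$$

Let $\sigma=1-\mu\alpha_m/12$. Since $\rho\le\mu/4$ and $\alpha_k\ge\alpha_m/3$, we have $w_{k+1}(1-\mu\alpha_k/2)\le\sigma w_k$. Multiply the last display by $\sigma^{m-1-k}w_{k+1}$ and sum over $2\le k\le m-1$. With $q_m\le e_m$ and (3.5), we get
$$\frac\varepsilon2\sum_{k=2}^m\sigma^{m-k}w_kq_k^2\le81\sigma^{m-2}E+c\,m^{-2}E'=o(\alpha_m^2)(E+E').\tag{3.9}$$
The last equality uses $m\alpha_m\ge(\log\alpha_m)^2$.

Take $\ell=\lceil8K/(\varepsilon\alpha_m)\rceil$. For late runs, $\ell\le m-1$ and $\sigma^{-\ell}$ is bounded. The choice of $\rho$ gives $3\rho\alpha_m\ell\le1/2$, so $w_m\le2w_{m-\ell}$. For $m-\ell\le i<m$,
$$\beta_m^2\le2\beta_i^2+2\ell\sum_{k=m-\ell+1}^mq_k^2.$$
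Averaging over $i$ and using (3.9), we find
$$w_m\beta_m^2\le\frac4\ell E+o(\alpha_m)(E+E').$$
Since $\xi_m\le K/\alpha_m$, it follows that $w_m\xi_m\beta_m^2\le(\varepsilon/2+o(1))E+o(1)E'$. This proves (3.4).

**Step 5. Summation and boundedness.** We return to the original numbering and put
$$R_k^2=(1+\lambda_k^2)\beta_k^2+\|v_k-u_k\|^2+V_k.$$
For large ordinary $k$, (3.2) gives
$$w_{k+1}(1-\tau\alpha_k)D_k\ge0.99\,\varepsilon w_{k+2}d_k^2-o(1)\,w_{k+1}\alpha_k(1+a_k).$$
For large long $n$, (3.4) gives $1.01\,w_{n+1}\xi_n\beta_n^2\le0.98\,\varepsilon E_n+o(1)E_n'$. Hence
$$w_{n+1}(1-\tau\alpha_n)D_n\ge0.01\,w_{n+1}\big(\xi_n\beta_n^2+\|v_n-u_n\|^2+V_n\big)-0.98\,\varepsilon E_n-o(1)E_n'.$$
At ordinary indices $R_k^2\le5d_k^2$. At long indices $1+\lambda_n^2\le5+2\xi_n\le c\,\xi_n$.

The runs are disjoint, and each precedes its long index. So in every partial sum, each term $0.98\,\varepsilon E_n$ is absorbed by the ordinary steps of its own run. Therefore
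$$\sum_{k<n}w_{k+1}(1-\tau\alpha_k)D_k\ge c\sum_{k<n}w_{k+1}R_k^2-c'-\sum_{k<n}\eta_kw_{k+1}\alpha_k(1+a_k),$$
where $0\le\eta_k\to0$ and $c'$ accounts for finitely many initial indices.

Now multiply (3.1) at index $k$ by $w_{k+1}$ and sum. We have $w_{k+1}(1-\mu\alpha_k)=w_k-(\mu-\rho)\alpha_kw_{k+1}$, and eventually $\eta_k\le\mu-\rho$. After enlarging $c'$,
$$w_na_n+c\sum_{k<n}w_{k+1}R_k^2\le c'+\sum_{k<n}w_{k+1}\alpha_k(2h_{k+1}+\eta_k).\tag{3.10}$$
By (3.3), this implies $a_n\le O(1)\big(1+\max_{k\le n}\sqrt{a_k}\big)$. Thus $\{x_n\}$ is bounded.

**Step 6. Strong convergence.** Suppose that, along a subsequence, $R_k+R_{k+1}\to0$ and $x_{k+1}\rightharpoonup p$. We claim that $p\in\Omega$.

Along this subsequence $\|y_k-z\|\le\|x_k-z\|+R_k$ is bounded. So $\omega_k\to0$ and $y_k\rightharpoonup p$. Lemma 2.2(ii) and $\inf s_n>0$ give $T(h)y_k-y_k\to0$ for each $h$. Hence $p\in\operatorname{Fix}(S)$.

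Next, $v_{k+1}-x_{k+1}\to0$. By (2.1), $\|x-T_1^Fx\|\le(2+1/r)\|x-T_r^Fx\|$. Since $\inf r_n>0$,
$$v_{k+1}-T_1^{F_1}v_{k+1}\to0,\qquad Ax_{k+1}-T_1^{F_2}Ax_{k+1}\to0.$$
Demiclosedness gives $p\in\Gamma$, which proves the claim.

Fix $\eta>0$. By the claim, (2.2) and weak compactness, $h_{k+1}\le\eta$ whenever $k$ is large and $R_k^2+R_{k+1}^2$ is small enough. As $\{h_k\}$ is bounded, there is $c_\eta$ such that, for all large $k$,
$$h_{k+1}\le\eta+c_\eta(R_k^2+R_{k+1}^2).$$
Insert this in (3.10) for $k\le n-2$, and bound the term $k=n-1$ by $O(\alpha_{n-1})w_n$. Since $\alpha_k\to0$, the terms containing $R_k^2$ are absorbed on the left, apart from finitely many. By (3.3),
$$w_na_n+\frac c2\sum_{k<n}w_{k+1}R_k^2\le c'_\eta+\Big(\frac{3\eta}\rho+O(\alpha_{n-1})\Big)w_n.$$
Divide by $w_n$, let $n\to\infty$, and then let $\eta\downarrow0$. We obtain $a_n\to0$ and $R_n\to0$. Finally, $\|u_n-z\|\le\|x_n-z\|+R_n\to0$. ∎

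The next two theorems use *linear data*. By this we mean
$$H_1=H_2=C=Q=H,\quad A=\sqrt L\,I,\quad T(s)=P=I,\quad\gamma=1,$$
with $f$ constant and $F_i(x,y)=\langle B_ix,y-x\rangle$, where each $B_i$ is bounded, linear and monotone. These data are admissible, since $0\in\Omega$, and $T_r^{F_i}=(I+rB_i)^{-1}$.

**Theorem 3.2.** *Suppose that (C1) and (C2) hold and (C3) fails. Then there are linear data for which $\{x_n\}$ is unbounded. Thus, under (C1) and (C2), method (1.1) converges for all admissible data if and only if (C3) holds.*

*Proof.* Choose an infinite set $\mathcal N$ of long indices satisfying (C2), along which $\alpha_n\lambda_n^2\to\infty$. For those in case (a), eventually $\lambda_n^2\le\sqrt{m_n}$, so $m_n\alpha_n^2\to\infty$. In both cases $m_n\alpha_n\to\infty$.

Let $H=\ell^2(\mathcal N;\mathbb C)$, regarded as a real Hilbert space. On coordinate $n$, let $B_2$ multiply by $i\sqrt{\alpha_n}/r_n$ and let $B_1$ multiply by $-i\lambda_{n-1}\sqrt{\alpha_n}/r_n$. Both operators are bounded and skew. With $x_0=0$ and $f\equiv g$, we have $x_k=X_kg$ for bounded diagonal operators $X_k$. By the uniform boundedness principle, it suffices to rule out $M:=\sup_k\|X_k\|<\infty$.

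Assume $M<\infty$. Fix $n\in\mathcal N$, and write $\lambda=\lambda_{n-1}$ and $t_k=\sqrt{\alpha_n}\,r_k/r_n$. The $n$th diagonal entry $\chi_k$ of $X_k$ satisfies
$$\chi_{k+1}=\alpha_k+(1-\alpha_k)\zeta_k\chi_k,\qquad\zeta_k=\frac{1+i(1-\lambda_k)t_k}{1+i(1-\lambda)t_k+\lambda t_k^2}.$$

Choose $\theta$ with $(M+1)e^{-\theta}<1/6$, and put $\ell=\lceil\theta/\alpha_n\rceil=o(m_n)$. Uniformly for $n-\ell\le k<n$, steadiness gives $\alpha_k\sim\alpha_n$ and $t_k^2\sim\alpha_n$. Also $|\lambda_k-\lambda|\le2\ell/m_n=o(\alpha_n)$ in case (a), and $\lambda_k=\lambda$ in case (b). Hence $\zeta_k=1-\lambda\alpha_n+o(\alpha_n)$, and
$$\chi_{k+1}-\frac1{1+\lambda}=\big(1-(1+\lambda)\alpha_n\big)\Big(\chi_k-\frac1{1+\lambda}\Big)+o(\alpha_n).$$
Iterating $\ell$ times yields $|\chi_n-1/(1+\lambda)|\le(M+1)e^{-\theta}+o(1)$. Since $\lambda<2$, we get $|\chi_n|\ge1/6$ for large $n\in\mathcal N$.

But $|\zeta_n|\ge(1-o(1))(\lambda_n-1)\sqrt{\alpha_n}\to\infty$. Thus $|\chi_{n+1}|\to\infty$ along $\mathcal N$, a contradiction. ∎

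**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $r_n\equiv r$, $\lambda\in(0,2)$ and $-1=n_0<n_1<n_2<\cdots$, and put $N_j=n_j-n_{j-1}$. Suppose that $\lambda_{n_j}>2$ for $j\ge1$ and that $\lambda_n=\lambda$ at all other indices. If*
$$\lambda_{n_j}\prod_{n_{j-1}<k\le n_j}(1-\alpha_k)\ \ge\ C_0\max\{N_j,N_{j+1}\}^{1/4}\tag{3.11}$$
*for all large $j$, then there are linear data for which $\{x_n\}$ is unbounded.*

*Proof.* We construct a pulse that travels along a row of sites during the ordinary steps and keeps a fixed fraction of its size. Each long step places an amplified pulse in the next row.

Let $H=\bigoplus_{j\ge1}\ell^2(\mathbb Z)$, and call the $j$th summand row $j$. Let $\Sigma$ be the right shift in every row, and put $Z=\frac34I+\frac14\Sigma$. This is the transition operator of a walk that spends an expected time of at most $4$ at each site. So for nonnegative vectors $\varphi,\psi$ in one row,
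$$\sum_{k\ge0}\langle Z^k\varphi,\psi\rangle\le4\|\varphi\|_1\|\psi\|_1.\tag{3.12}$$

*The pulses.* Write $N=N_j$ and $\ell=\lceil\sqrt N\rceil$. In row $j$, let $\varphi_j$ be $\ell^{-1/2}$ times the indicator of $\{-\ell+1,\dots,0\}$. Write the restriction of $Z^N\varphi_j$ to the positive sites as $c_N\psi_j$, where $\|\psi_j\|=1$ and $0<c_N\le1$.

We claim that $c_*:=\inf_{N\ge1}c_N>0$. By Chebyshev's inequality, a binomial variable with parameters $(N,1/4)$ lies within $\sqrt N$ of $N/4$ with probability at least $3/4$. So for $N\ge100$, the vector $Z^N\varphi_j$ has $\ell^1$-mass at least $\frac34\sqrt\ell$ on at most $3\ell$ positive sites. Hence $c_N\ge\sqrt3/4$ for these $N$, which proves the claim.

The vectors $\varphi_j,\psi_j$ $(j\ge1)$ are orthonormal, with $\|\varphi_j\|_1=\sqrt\ell$ and $\|\psi_j\|_1\le\sqrt\ell/c_*$. By (3.12),
$$\sum_{k\ge0}\langle Z^k\varphi_j,\varphi_j+\psi_j\rangle\le\frac{16\sqrt{N_j}}{c_*}.\tag{3.13}$$

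*The data.* Put $t_j=\frac{c_*}3\max\{N_j,N_{j+1}\}^{-1/4}$. Let $O$ rotate each plane $\operatorname{span}\{\psi_j,\varphi_{j+1}\}$ through the angle $t_j$, from $\psi_j$ towards $\varphi_{j+1}$. On the orthogonal complement of these planes, let $O=I$. Define
$$G=\tfrac18(I-O),\qquad U=I-\lambda G,\qquad J_1=ZU^*,\qquad J_2=I-G.$$
With $\theta=\lambda/8<1/4$, we have $U=(1-\theta)I+\theta O$. Each $J_i$ is thus a convex combination of orthogonal operators in which $I$ has weight greater than $1/2$. So $J_i$ is invertible and firmly nonexpansive. Consequently $B_i=(J_i^{-1}-I)/r$ is bounded and monotone, and $T_r^{F_i}=J_i$.

Take $f=0$ and $x_0=Z\varphi_1$. With $W=ZU^*U$, method (1.1) reads
$$x_{n+1}=(1-\alpha_n)\big[W-(\lambda_n-\lambda)ZU^*G\big]x_n.\tag{3.14}$$

*Ordinary steps.* On the $j$th plane, $U^*U=(1-\sigma_j)I$, where
$$\sigma_j=2\theta(1-\theta)(1-\cos t_j)\le t_j^2/4.$$
Put $\sigma_0=0$. For $x$ in row $j$,
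$$Wx=Z\big(x-\sigma_{j-1}\langle x,\varphi_j\rangle\varphi_j-\sigma_j\langle x,\psi_j\rangle\psi_j\big).$$
Thus $W$ preserves every row, $\|W\|\le1$, and $\sigma_{j-1},\sigma_j\le c_*^2/(36\sqrt{N_j})$. The identity
$$W^{N-1}Z-Z^N=\sum_{k=1}^{N-1}W^{N-1-k}(W-Z)Z^k$$
and (3.13) give $\|W^{N_j-1}Z\varphi_j-Z^{N_j}\varphi_j\|\le4c_*/9$. Since $\langle Z^{N_j}\varphi_j,\psi_j\rangle\ge c_*$,
$$\langle W^{N_j-1}Z\varphi_j,\psi_j\rangle\ge c_*/2.\tag{3.15}$$

*Long steps.* If $x$ is supported in rows $1,\dots,j$, then $-U^*Gx$ is supported in rows $1,\dots,j+1$. Its component in row $j+1$ is $\frac18\sin t_j\,\langle x,\psi_j\rangle\varphi_{j+1}$.

By (3.14) and induction, $x_{n_j+1}$ is supported in rows $1,\dots,j+1$, and its component in row $j+1$ is $g_jZ\varphi_{j+1}$. Here $g_0=1$ and
$$\frac{g_j}{g_{j-1}}=\frac{(\lambda_{n_j}-\lambda)\sin t_j}8\,\langle W^{N_j-1}Z\varphi_j,\psi_j\rangle\prod_{n_{j-1}<k\le n_j}(1-\alpha_k)>0.$$

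Take $C_0=384/c_*^2$. For large $j$, (3.11) gives $\lambda_{n_j}-\lambda\ge\lambda_{n_j}/2$. Using $\sin t_j\ge t_j/2$, (3.11) and (3.15), we obtain $g_j/g_{j-1}\ge c_*^2C_0/192=2$. Since $\|Z\varphi_{j+1}\|\ge1/2$, it follows that $\|x_{n_j+1}\|\to\infty$. ∎

We now specialize these theorems to three kinds of schedules.

**Corollary 3.1.** *Let the data be admissible. If (C1) holds and $\delta_n\equiv\delta\in(0,2/L)$, then $x_n\to z$.*

*Proof.* For small $\varepsilon$ there are no long indices, so Theorem 3.1 applies. ∎

This recovers [7, Theorem 3.1]. It needs neither the variation conditions, nor $s_n\to\infty$, nor self-adjointness of $A$, nor the additional upper semicontinuity of $F_2$. This special case is within reach of standard arguments. The new cases are those with long steps.

**Corollary 3.2** (periodic steps). *Assume (C1), $r_n\equiv r$, $\alpha_{n+1}/\alpha_n\to1$ and $s_{n+1}/s_n\to1$. Let the schedule repeat $m\ge2$ steps of size $1/L$ followed by one step of size $\Lambda/L$, where $\Lambda>2$.*

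(i) *If $\Lambda\le1+\sqrt{1+\sqrt m/1000}$, then $x_n\to z$ for all admissible data.*

(ii) *If $\Lambda\ge2C_0(m+1)^{1/4}$, then $\{x_n\}$ is unbounded for some linear data.*

*Proof.* In (i), conditions (C2)(a) and (C3) hold with $\varepsilon=1$. In (ii), the product in (3.11) tends to $1$, so Theorem 3.3 applies. ∎

Both bounds have order $m^{1/4}$. In particular, $\sqrt{m_n}$ in (C2)(a) cannot be replaced by any higher power of $m_n$, whatever the constant.

**Corollary 3.3** (power schedules). *Let $0<a\le1$, $0<b<1$ and $c>0$. Take $\alpha_n=(n+2)^{-a}$, $r_n\equiv r$, and indices $n_j$ with $n_j-n_{j-1}\asymp n_j^{\,b}$. Let $s_n$ be constant on each block $n_{j-1}<n\le n_j$, with $\inf s_n>0$. Put $\lambda_{n_j}=2+n_j^{\,c}$, and $\lambda_n=1$ otherwise.*

(i) *If $b\le a$, then $x_n\to z$ for all admissible data when $c<b/4$, and convergence fails for some data when $c>b/4$.*

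(ii) *If $b>a$, then $x_n\to z$ for all admissible data if and only if $c\le a/2$.*

*Proof.* Take $\varepsilon=1$ and $m_{n_j}=n_j-n_{j-1}-1$. Since $b<1$, these runs are eventually steady and frozen.

Let $b\le a$. If $c<b/4$, then (C2)(a) and (C3) hold. If $c>b/4$, then (3.11) holds, because the product there is bounded away from zero and $N_{j+1}\asymp N_j\asymp n_j^b$.

Let $b>a$. Then (C2)(b) holds, and (C3) is equivalent to $c\le a/2$. Apply Theorems 3.1 and 3.2. ∎

## 4 Numerical Example

The following example can be solved in closed form. It shows that the permitted steps can multiply the distance to the solution by arbitrarily large factors.

**Example 4.1.** Let $H_1=H_2=C=\mathbb R$, $Q=\{0\}$, $F_1=F_2=0$, $A=P=T(s)=I$, $L=\gamma=1$ and $f\equiv1$. Then $z=0$, and
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\delta_n)x_n.$$
Take $r_n=s_n=1$ and $\alpha_n=(n+2)^{-1/2}$. Let $\delta_n=2+n^{1/4}$ when $n$ is a positive cube, and $\delta_n=1$ otherwise. This is the borderline case $(a,b,c)=(\frac12,\frac23,\frac14)$ of Corollary 3.3(ii).

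At a cube $n$, we have $x_n=\alpha_{n-1}$. The recursion gives the following rounded values.

| $n$ | $\delta_n$ | $x_n$ | $x_{n+1}$ |
|---|---|---|---|
| $10^3$ | $7.62$ | $3.16\cdot10^{-2}$ | $-1.71\cdot10^{-1}$ |
| $10^6$ | $33.6$ | $1.00\cdot10^{-3}$ | $-3.16\cdot10^{-2}$ |
| $10^9$ | $180$ | $3.16\cdot10^{-5}$ | $-5.62\cdot10^{-3}$ |

Along the cubes, $|x_{n+1}|/|x_n|\sim n^{1/4}\to\infty$, and yet $x_n\to0$. By Corollary 3.3, the same schedule gives strong convergence for all admissible data with $\|A\|\le1$.

## Conclusion

The viscosity method (1.1) does not require bounded steps. Under (C1) and (C2), it converges strongly for all admissible data exactly when $\alpha_n\delta_n^2$ is bounded. For the periodic schedules of Corollary 3.2, the largest safe step after $m$ ordinary steps has order $m^{1/4}/L$. The constants $1/1000$ and $C_0$ are not optimized, and the best constant is left open. The results concern the range of convergence and make no claim of acceleration.
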